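# The Cost of Strict Positivity for Functions of Finite Markov Chains

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $\{Y_t\}$ be a stationary process over a finite alphabet. A *model* for it consists of a stationary finite Markov chain $\{X_t\}$ with transition matrix $A$, together with a matrix $B$ of output probabilities, such that

$$(1.1)\qquad \Pr[X_{t+1}=j,\ Y_{t+1}=\varepsilon\mid X^t,Y^t]=a_{X_tj}\,b_{j\varepsilon}.$$

The number of states is the *size* of the model, and the least possible size is the *order* $n$ of the process.

Since Baum and Petrie [1], likelihood theory has often assumed a floor $\delta>0$ on the entries of $A$ and $B$. Finesso and Baras [2] base order determination on such a floor. They compare the maximized likelihoods of all sizes up to $K=1/\delta$. They state that the best size converges to $n$ if the process has a regular model in which, among other conditions, $A$ is invertible. Penalized likelihood estimators followed in [3].

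An estimator with a floor sees only models whose entries are all positive. Call the least size of such a model the *positive order* $n_+$. For the regular processes of [2] one has $n_+=n$. For a general process having a model with floor $\delta$, the evident bounds are

$$(1.2)\qquad n\le n_+\le 1/\delta .$$

We show that the upper bound can be nearly attained while $n$ stays bounded. For all sufficiently small $\delta$ there are processes, having a model with floor $\delta$, of the following two kinds.

- **Two letters:** $n\le5$ and $n_+\ge\delta^{-1/130}$ (Theorem 3.2). Thus no function of the order bounds the positive order.
- **Three letters:** for any fixed $\alpha<1$, $n_+\ge\delta^{-\alpha}$, with $n$ bounded in terms of $\alpha$ alone (Theorem 3.6). Thus the exponent in (1.2) cannot be lowered, even at the price of a factor depending on $n$.

These processes have models that satisfy all of Assumption 2.3 of [2] except the invertibility of $A$. On the second family the estimator of [2] eventually reports at least $K^\alpha$ states, out of at most $K$. No penalty that is sublinear in the sample size prevents this (Theorem 4.2).

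Realization theory describes models through invariant polyhedral cones [4]. It is known there that a sequence of rank three may need a large nonnegative realization [5], [6], and we borrow from that work a sum of three exponentials that nearly vanishes at a late time. Those results separate rank from order, whereas our small realizations are already nonnegative.

The closest work we know concerns two other problems. For a single matrix, Hrubeš [7] compared factorizations with nonnegative and with strictly positive factors. Counting arguments give an exponential gap, with both sizes growing; see also [8]. Ahmadi and Jungers [9] showed that stable switched systems of fixed dimension may need polytopic Lyapunov functions with arbitrarily many facets. Their polytopes lie in the given state space, whereas we must exclude realizations in larger spaces as well. Our examples are explicit, keep the smaller size fixed, and approach the best possible exponent.

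Section 2 constructs processes whose positive models must realize the *difference* of two given nonnegative functions. Section 3 proves lower bounds for two such differences. Section 4 draws the consequences for order determination.

## 2. The class of models

Let $\mathbf r$ be an alphabet of $r$ letters, $\mathbf r^*$ the set of words, and $e$ a column of ones. For matrices indexed by letters, put $M(\varepsilon_1\cdots\varepsilon_t):=M(\varepsilon_1)\cdots M(\varepsilon_t)$. Matrix inequalities are entrywise.

**Definition 2.1**

A model is $\theta=(k,A,B,\pi)$, where $A$ is $k\times k$ stochastic, $B$ is $k\times r$ stochastic, and $\pi=\pi A$ is a probability vector. Its law is

$$p_\theta(w):=\pi M(w)e,\qquad M(\varepsilon):=AB_\varepsilon,\qquad B_\varepsilon:=\operatorname{diag}(b_{1\varepsilon},\dots,b_{k\varepsilon}).$$

The model is *positive* if $A>0$ and $B>0$. The least size of a model of $p$ is $n(p)$, and the least size of a positive model is $n_+(p)$.

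**Definition 2.2**

Besides positivity, Assumption 2.3 of [2] has two conditions, whose labels we keep:

iii) $\det A\ne0$;

iv) some column of $B$ has pairwise different entries.

Let $\Theta_{\delta,k}$ be the set of models of size $k$ with all entries of $A$ and $B$ at least $\delta$. Let $\Theta'_{\delta,k}$ be the subset where iii) and iv) hold. Let $\mathcal P^\circ_\delta$ be the set of laws of models that satisfy iv) and have all entries of $A$ and $B$ greater than $\delta$.

**Lemma 2.3**

Let $M(\varepsilon)\ge0$ be $k\times k$ matrices whose sum is stochastic with invariant law $\pi$, and let $p(w)=\pi M(w)e$.

a) If $M(\varepsilon)$ is a sum of $k_\varepsilon$ nonnegative matrices of rank one, then $n(p)\le\sum_\varepsilon k_\varepsilon$.

b) If all entries of all $M(\varepsilon)$ exceed $2\delta$, then $p\in\mathcal P^\circ_\delta$.

*Proof.* Suppose $M(\varepsilon)=LB_\varepsilon Z$, with $L\ge0$ and $B,Z$ stochastic. Then $Le=LZe=e$ and $\pi LZ=\pi$. Substitution shows that transition matrix $ZL$, output matrix $B$ and initial law $\pi L$ form a model of $p$.

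For a), write each rank one term as a column times a probability row. Give it one state, which emits the corresponding letter.

For b), use states $(j,\varepsilon')$. The row of $Z$ for this state is the $j$-th unit vector. Its row of $B$ is row $\varepsilon'$ of an invertible stochastic $r\times r$ matrix $C_j$. Define $L$ by

$$\sum_{\varepsilon'}L_{i,(j,\varepsilon')}C_j(\varepsilon',\varepsilon)=M(\varepsilon)_{ij}.$$

Note that $r\delta<1/2$. The choice $C_j=(1-r\delta)I+\delta ee^\top$ gives

$$L_{i,(j,\varepsilon)}=\frac{M(\varepsilon)_{ij}-\delta\sum_{\varepsilon'}M(\varepsilon')_{ij}}{1-r\delta}>\delta .$$

Perturb the $C_j$ slightly, so that their entries exceed $\delta$ and iv) holds. The entries of $L$, and hence those of $ZL$, still exceed $\delta$. ∎

From now on $\mathbf r=\Sigma\cup\{\sharp\}$, where $|\Sigma|\in\{1,2\}$ and $\sharp$ is a marker. A *representation of size $k$* of a scalar or matrix function $G$ on $\Sigma^*$ is an identity $G(w)=UQ(w)W$ with $k\times k$ matrices $Q(\varepsilon)$. It is *nonnegative* if $U$, $W$ and all $Q(\varepsilon)$ are.

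**Definition 2.4**

Let $(U,Q,W)$ be a nonnegative representation of $G:\Sigma^*\to\mathbb R^{2\times2}$. Put $Q(\sharp):=WU$ and $\bar Q:=\sum_{\varepsilon\in\mathbf r}Q(\varepsilon)$. Suppose that $WU\neq0$ and that $\bar Q$ is primitive. Let $\lambda$ be its Perron root and $\ell,\rho$ its left and right Perron vectors, with $\ell\rho=1$. The *associated law* is

$$(2.1)\qquad p(w):=\lambda^{-|w|}\,\ell\,Q(w)\rho,\qquad w\in\mathbf r^*.$$

It has the form required in Lemma 2.3, with $\pi_i=\ell_i\rho_i$ and

$$(2.2)\qquad M(\varepsilon)_{ij}=Q(\varepsilon)_{ij}\,\rho_j/(\lambda\rho_i).$$

**Lemma 2.5**

The associated law depends only on $G$, and is unchanged if $G$ is conjugated by a constant matrix.

*Proof.* Since $\lambda^{-t}\bar Q^t\to\rho\ell$ and $\ell WU\rho>0$,

$$p(w)=\lim_{t\to\infty}\frac{\operatorname{tr}\,U\bar Q^tQ(w)\bar Q^tW}{\operatorname{tr}\,U\bar Q^{2t+|w|}W}.$$

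Both traces expand into terms $\operatorname{tr}UQ(w_1\sharp\cdots\sharp w_s)W=\operatorname{tr}G(w_1)\cdots G(w_s)$, with $w_i\in\Sigma^*$. ∎

Our examples are built from an integer $N$ and a function $F:\Sigma^*\to[0,\infty)$.

**Assumption 2.6**

a) $F$ has a real representation $(u,Q,v)$ of size $k_0$ in which $u$ is a probability vector, the absolute row sums of each $Q(\varepsilon)$ are at most $\exp(1/N)$, and $\|v\|_\infty\le N^8$.

b) On words shorter than $N^2$, $F$ has a nonnegative representation of size $k_1$ in which $u$ is a probability vector, each $Q(\varepsilon)$ is substochastic, and $\|v\|_\infty\le N^8$.

For $F=0$ we omit the representation in a) and take $k_0=0$, $k_1=1$.

By a), $F=F_+-F_-$, where $F_\pm$ have nonnegative representations of size $2k_0$ obeying the same bounds. Indeed, in terms of entrywise positive and negative parts, take

$$(u,0),\qquad \begin{pmatrix}Q^+&Q^-\\Q^-&Q^+\end{pmatrix},\qquad \begin{pmatrix}v^\pm\\v^\mp\end{pmatrix}.$$

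Let $z(w):=\exp(2-2|w|/N)$, and let $\chi$ be the indicator of the empty word. Define

$$g_1:=1+z^2+zF_+,\qquad g_2:=(2-1/N)z+zF_-,\qquad G:=\begin{pmatrix}g_1+\chi&\chi\\ \chi&g_2+\chi\end{pmatrix},$$

$$(2.3)\qquad g:=g_1-g_2=(1-z)^2+z/N+zF>0 .$$

Informally there are two hidden regimes. Regime $i$ gives weight $g_i(w)$ to the word $w$ between two markers, and the regime can change only at adjacent markers.

Represent $G$ as a direct sum. Use one state for each of $1$, $z^2$, $(2-1/N)z$ and $\chi ee^\top$, and $2k_0$ states for each of $zF_\pm$. Delete the states that lie on no path from the support of $U$ to that of $W$. In $\bar Q$, every remaining state communicates with the state for $\chi ee^\top$, which has a loop. Thus $\bar Q$ is primitive. Write $p_{N,F}$ for the associated law.

The matrix $Q(\sharp)$ is a sum of two nonnegative rank one matrices. Every other $Q(\varepsilon)$ has at most $3+4k_0$ nonzero rows. Lemma 2.3 a) therefore gives

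$$(2.4)\qquad n(p_{N,F})\le2+|\Sigma|(3+4k_0).$$

We next show that this law has a positive model. It is essential that the floor loses only one power of $k_1$.

**Theorem 2.7**

There is an absolute constant $N_0$ such that, under Assumption 2.6 with $N\ge N_0$,

$$p_{N,F}\in\mathcal P^\circ_\delta\qquad\text{whenever}\qquad \delta\le N^{-63}/(k_0+k_1).$$

*Proof.* Throughout, $C$ denotes absolute constants and $\tau:=N^{-10}$. For $S=\begin{pmatrix}1&1\\1&-1\end{pmatrix}$,

$$(2.5)\qquad 2SGS^{-1}=\begin{pmatrix}g+2g_2+4\chi&g\\g&g+2g_2\end{pmatrix}.$$

*Step 1.* We write entry $(i,j)$ of (2.5) as $1+u_iQ(w)v_j$, with size $k\le CN^2(k_0+k_1)$ and

$$(2.6)\qquad u_i,\,Q(\varepsilon)\ge0,\qquad u_ie\le1-\tau,\qquad Q(\varepsilon)e\le(1-\tau)e,\qquad -1+\tau\le v_j\le1/\tau .$$

Let $(u_0,Q_0)$ be the direct sum of the small representations of $z,z^2,zF_+,zF_-,\chi$, normalized so that $u_0$ is a probability vector. Its size is at most $3+4k_0$, and its row sums are at most $\exp(-1/N)$. Each of $g-1$, $g_2$, $\chi$ equals $u_0Q_0(w)v$ for some $v$ with $\|v\|_\infty\le CN^8$. For the last two, $v\ge0$.

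We take the direct sum of four blocks. Each has a prescribed initial mass, and its outputs (the entries of its vector $v$) are divided by that mass.

1. Let $f:=(1-z)^2+z/N$, so that $3/(4N)\le f\le50$. Represent $(f-1)\mathbf 1\{|w|<N^2\}$ by a length counter with $N^2$ states, weight $1-\tau$ per step, and mass $1-1/(4N)$. Every counter state is reached with weight at least $1-1/(2N)$. So the outputs lie in $[-1+1/(4N),\,100]$.

2. Represent $zF\,\mathbf 1\{|w|<N^2\}$ by the product of a length counter and the representation in Assumption 2.6 b). Use an extra weight $\exp(-2/N)$ per step, and mass $1/(16N)$. The outputs lie in $[0,CN^9]$.

3. Represent $(g-1)\mathbf 1\{|w|\ge N^2\}$ by the product of $(u_0,Q_0)$ and a counter that stops at $N^2$, with mass $1/(16N)$. Multiply each of the first $N^2$ steps by $\exp(1/(2N))$, and compensate by a factor $\exp(-N/2)$ in the outputs. These then have modulus at most $CN^9\exp(-N/2)\le1/2$.

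4. Use $(u_0,Q_0)$, with mass $1/(16N)$, for the remaining term $0$, $2g_2$ or $2g_2+4\chi$. The outputs lie in $[0,CN^9]$.

The first three blocks add up to $g-1$. The total mass is $1-1/(16N)$, and only the outputs depend on the entry of (2.5). Two copies of this system, one for each $i$, give (2.6) for large $N$.

*Step 2.* Define a $2k\times k$ matrix and a probability vector by

$$E:=\begin{pmatrix}I\\-\tau I/2\end{pmatrix},\qquad \sigma:=\frac{(\tau e^\top,\ 2e^\top)}{(2+\tau)k}.$$

Then $\sigma E=0$. If $L\ge0$ has $2k$ columns and row sums at most $1-\tau$, put $[L]:=L+(e-Le)\sigma$. This matrix is stochastic, its entries are at least $\tau^2/(3k)$, and $[L]E=LE$.

Let $\tilde Q(\varepsilon):=[Q(\varepsilon)\oplus Q(\varepsilon)]$ for $\varepsilon\in\Sigma$. Let $\tilde U$ have rows $[(u_i,0)]$, and let $\tilde W$ have columns $(e+Ev_j)/2$. Since $\tilde Q(\varepsilon)e=e$ and $\tilde Q(\varepsilon)E=EQ(\varepsilon)$,

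$$\tilde U\tilde Q(w)\tilde W=SG(w)S^{-1}.$$

The entries of $\tilde W$ lie in $[\tau/2,1/\tau]$. So the representation is strictly positive, and by Lemma 2.5 its associated law is $p_{N,F}$.

*Step 3.* All entries of all $\tilde Q(\varepsilon)$, including $\tilde Q(\sharp)=\tilde W\tilde U$, are at least $\tau^3/(3k)$. Row sums show that the Perron root satisfies $|\Sigma|<\lambda\le3/\tau$. The right Perron vector satisfies

$$\rho=\Big(\lambda I-\sum_{\varepsilon\in\Sigma}\tilde Q(\varepsilon)\Big)^{-1}\tilde W(\tilde U\rho).$$

The inverse here is a positive multiple of a stochastic matrix. Hence $\min_i\rho_i/\max_i\rho_i\ge\tau^2/2$.

The normalized entries (2.2) are therefore at least $\tau^6/(18k)\ge N^{-62}/(C(k_0+k_1))$. This exceeds $2\delta$ for large $N$, and Lemma 2.3 b) applies. ∎

The main result of this section says that every positive model has to perform the subtraction (2.3).

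**Theorem 2.8**

If $p_{N,F}$ has a positive model of size $m$, there are $m\times m$ matrices $Q'(\varepsilon)>0$ and vectors $u,v\ge0$ such that $g(w)=uQ'(w)v$ for all nonempty $w\in\Sigma^*$.

*Proof.* Let $M(\varepsilon)>0$ and $\pi>0$ belong to the positive model. Let $V$ be the span of the vectors $\pi M(s)$, $s\in\mathbf r^*$. In the notation of (2.1), put $\zeta_t:=\lambda^{-|t|}UQ(t)\rho\in\mathbb R^2$ for $t\in\mathbf r^*$. Then

$$\pi M(s)M(\sharp t)e=\lambda^{-|s|-1}\ell Q(s)W\,\zeta_t,\qquad \zeta_{w\sharp t}=\lambda^{-|w|-1}G(w)\zeta_t\quad(w\in\Sigma^*).$$

For nonempty $w$, the matrix $G(w)$ is diagonal with distinct diagonal entries. Since $\zeta_\emptyset>0$, the vectors $\zeta_t$ span $\mathbb R^2$. So there is a unique linear map $\phi$ from $V$ to row vectors in $\mathbb R^2$ with $xM(\sharp t)e=\phi(x)\zeta_t$ for all $t$. By uniqueness,

$$(2.7)\qquad \phi(xM(\sharp w))=\lambda^{-|w|-1}\phi(x)G(w),\qquad x\in V,\ w\in\Sigma^*.$$

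As $\phi(\pi)=\ell W/\lambda>0$, it follows that $\phi$ is onto.

Consider the polyhedral cone $\mathcal C:=\phi(V\cap\mathbb R^m_+)$. It is pointed, because $\phi(x)\zeta_\emptyset=xM(\sharp)e>0$ for nonzero $x\ge0$. A surjective linear map is open, so $\phi$ sends the strictly positive vectors of $V$ into the interior of $\mathcal C$.

Choose $x\in V\cap\mathbb R^m_+$ such that $c=(c_1,c_2):=\phi(x)$ spans a boundary ray of $\mathcal C$. Choose the sign in $c^\perp:=\pm(c_2,-c_1)^\top$ so that $c^\perp$, as a functional, is positive on the interior of $\mathcal C$. The vector $xM(\sharp w)$ is strictly positive. Hence, for nonempty $w$, (2.7) gives

$$0<\phi(xM(\sharp w))\,c^\perp=\kappa\,\lambda^{-|w|-1}g(w),\qquad \kappa:=\pm c_1c_2 .$$

In particular $\kappa>0$.

The functional $\phi(\cdot)c^\perp$ is nonnegative on $V\cap\mathbb R^m_+$. By Farkas' lemma it is given on $V$ by a vector $v\ge0$. Take $u=\lambda xM(\sharp)/\kappa$ and $Q'(\varepsilon)=\lambda M(\varepsilon)$. ∎

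## 3. Lower bounds on the size

The first bound uses the steepest increase property, proposed by O'Cinneide [10] and proved in general by Yao [11].

**Lemma 3.1** [11]

If $f$ is the density of the absorption time of a continuous time Markov chain with $m$ transient states, then $f(s)/s^{m-1}$ is nonincreasing for $s>0$.

**Theorem 3.2**

Let $r=2$. For every sufficiently small $\delta$ there is $p\in\mathcal P^\circ_\delta$ with $n(p)\le5$ and $n_+(p)\ge\delta^{-1/130}$.

*Proof.* Take $|\Sigma|=1$, $F=0$, $N=\lfloor\delta^{-1/63}\rfloor$ and $p=p_{N,0}$. By (2.4) and Theorem 2.7, it suffices to prove $m:=n_+(p)\ge\sqrt N/20$ for large $N$.

Identify a word of $\Sigma^*$ with its length. Theorem 2.8 gives $g(t)=uQ^tv$ for $t\ge1$, with $Q>0$ of size $m$. Since $g(t)\to1$, the Perron root of $Q$ is 1. With $\Pi_s$ a Poisson variable of mean $s$, put

$$\varphi(s):=uQ\exp(s(Q-I))v=\mathbb E\,g(1+\Pi_s).$$

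For $\eta>0$, let $\Delta$ be the diagonal matrix of the positive vector $((1+\eta)I-Q)^{-1}v$, and let $L:=\Delta^{-1}(Q-(1+\eta)I)\Delta$. Then $L$ is invertible, its off-diagonal entries are nonnegative, and $-Le=\Delta^{-1}v\ge0$. Thus

$$\exp(-\eta s)\varphi(s)=uQ\Delta\exp(sL)(-Le)$$

is a multiple of an absorption density with $m$ transient states. Apply Lemma 3.1 and let $\eta\to0$. We find that $\varphi(s)/s^{m-1}$ is nonincreasing.

For $t\ge0$ we have $z(t)\le\exp(2)$ and $|1-z(t)|\le2\exp(2)|t-N|/N$. Hence

$$\varphi(N)\le4\exp(4)(N+1)/N^2+\exp(2)/N\le450/N .$$

At $s=N+20\sqrt N$,

$$\mathbb E\,z(1+\Pi_s)=\exp\big(2-2/N-s(1-\exp(-2/N))\big)=1-40/\sqrt N+O(1/N).$$

Jensen's inequality gives $\varphi(s)\ge(1600-o(1))/N\ge3\varphi(N)$. Therefore $3\le(1+20/\sqrt N)^{m-1}$, and $m\ge\sqrt N/20$. ∎

To approach the exponent 1, we choose $F$ so that a positive model must keep track of a point in a lattice of high dimension.

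Fix an integer $D\ge24$. Let $R$ be a large integer, $N:=R^6$ and $\Sigma:=\{0,1\}$. Below, $C_D$ denotes constants depending only on $D$, and asymptotic notation refers to $R\to\infty$ with $D$ fixed.

Let $\gamma_0:=0$, and let $\gamma_1,\dots,\gamma_{2D}$ be the unit vectors of $\mathbb Z^D$ and their negatives. A word acts on a pointer $j\in\mathbb Z/(2D+1)$ and a position $x\in\mathbb Z^D$, both initially zero. The letter 0 adds 1 to $j$, and the letter 1 adds $\gamma_j$ to $x$. With $x(w)$ the final position and $|x|$ the Euclidean norm, define

$$(3.1)\qquad F(w):=P(x(w)),\qquad P(x):=\big(|x|^2/R^2-1\big)^2 .$$

**Lemma 3.3**

For large $R$, the function (3.1) satisfies Assumption 2.6 with $k_0=(2D+1)\binom{D+4}4$ and $k_1\le C_DR^D$.

*Proof.* For a), use one block of coordinates for each pointer value. The current block stores the monomials of degree at most 4 in $x/(4N)$, and the other blocks are zero. The initial vector is a unit vector, and the letter 0 permutes the blocks.

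Under the letter 1, a monomial with exponent $a$ in the moved coordinate contributes to the one with exponent $a+t\le4$. The coefficient has modulus $\binom{a+t}t(4N)^{-t}\le\binom4t(4N)^{-t}$. So absolute row sums are at most $(1+1/(4N))^4\le\exp(1/N)$. The coefficients of $P$ in these monomials have modulus at most $2(4N/R)^4\le N^8$.

For b), let $s_i$ be the squared distance from $x_i$ to $3R\mathbb Z$, and let $t_i:=x_i^2-s_i\ge0$. Then

$$R^4P(x)=\Big(\sum_is_i-R^2\Big)^2+\sum_it_i\,(2s_i+t_i-2R^2)+\sum_{i\ne j}t_i\,(2s_j+t_j).$$

All $D^2+1$ terms are nonnegative, because $t_i>0$ implies $s_i+t_i>9R^2/4$. On words shorter than $N^2$, each term is at most $R^4P(x)\le N^8$.

The first term depends only on $x$ modulo $3R$. Each other term depends on at most two coordinates. On these words, each term is therefore computed by a deterministic automaton with at most $(2D+1)\max\{(3R)^D,4N^4\}\le C_DR^D$ states. Mix the automata with equal initial weights. The outputs needed to represent $F$ are at most $(D^2+1)N^8/R^4\le N^8$. ∎

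For $0<\beta<1$, define a lattice ball and its outer shell:

$$\Omega:=\{d\in\mathbb Z^D:|d|\le R\},\qquad \Gamma:=\{d\in\Omega:|d|>(1-\beta)R\}.$$

The next lemma says that a law on $\Omega$ that is nearly invariant under a short translation must give mass to the shell.

**Lemma 3.4**

Let $y,y'\in\mathbb Z^D$ satisfy $0<|y-y'|\le\beta R$. Let $\nu,\nu'$ be probability laws on $\Omega$ proportional to $\psi(\cdot+y)$ and $\psi(\cdot+y')$, for the same function $\psi\ge0$. Then

$$\nu(\Gamma)+\nu'(\Gamma)\ge\beta/6-R\,\|\nu-\nu'\|_1 .$$

*Proof.* Write $\nu=\psi(\cdot+y)/c$ and $\nu'=\psi(\cdot+y')/c'$. By symmetry assume $c\le c'$, and put $b:=y'-y$. Then $\nu(d+b)\ge\nu'(d)$ whenever $d,d+b\in\Omega$.

The cosets of $\mathbb Zb$ partition $\Omega$ into progressions $\mathcal L$ of step $b$, each with at most $3R/|b|$ points. Put $\Delta_{\mathcal L}:=\sum_{d\in\mathcal L}|\nu(d)-\nu'(d)|$. Along $\mathcal L$, each value of $\nu$ is at least any earlier value minus $\Delta_{\mathcal L}$.

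Let $\mathcal L'$ consist of the last $\lfloor\beta R/|b|\rfloor$ points of $\mathcal L$, or of all its points if there are fewer. Each of them is within $\beta R$ of a lattice point outside $\Omega$, so $\mathcal L'\subset\Gamma$. Also $\beta|\mathcal L|/6\le|\mathcal L'|\le R$. The mean of $\nu$ on $\mathcal L'$ is at least its mean on $\mathcal L$ minus $\Delta_{\mathcal L}$. Hence

$$\nu(\mathcal L')\ge\beta\,\nu(\mathcal L)/6-R\Delta_{\mathcal L}.$$

Sum over $\mathcal L$. ∎

**Lemma 3.5**

Let $R$ be sufficiently large in terms of $D$. Suppose $(u,Q,v)$ is nonnegative, has size $m$, and satisfies $uQ(w)v=1/N+P(x(w))$ for all $w\in\Sigma^N$. Then $m>R^{D-1}$.

*Proof.* We hide a random point $d\in\Omega$ at the start of a word and follow the conditional law of $d$ as the word is read. With too few states, Lemma 3.4 will put too much of this law on the shell, where $P$ is small.

Let $\mu$ be the law on $\Omega$ proportional to $1/N+P$. By Riemann sums,

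$$\mu(\Gamma)\to\frac{\int_{1-\beta}^1(1-t^2)^2t^{D-1}\,dt}{\int_0^1(1-t^2)^2t^{D-1}\,dt}\le C_D\beta^3 .$$

Fix $\beta$, depending only on $D$, so that for large $R$

$$(3.2)\qquad \mu(\Gamma)\le\beta/(40D).$$

Put $q:=\lfloor\beta R/(2D^{3/2})\rfloor$ and $J:=2DR^3$. Assume, for a contradiction, that $m\le R^{D-1}$.

*Step 1: a Markov chain.* If $t\ge\|x\|_1+2D+1$, there is a word $\omega_t(x)$ of length $t$ that takes the pointer from 0 back to 0 and moves the position by $x$. Indeed, one turn of the pointer suffices, and the letter 1 at pointer 0 serves as padding. Fix such words, and put

$$t_0:=2DR^5,\qquad t_1:=2DR,\qquad t_2:=N-t_0-Jt_1,$$

$$u_x:=uQ(\omega_{t_0}(x)),\qquad Q_\eta:=Q(\omega_{t_1}(\eta)),\qquad v_y:=Q(\omega_{t_2}(-y))v .$$

Let $\Lambda:=[-R^5,R^5]^D\cap\mathbb Z^D$. Consider variables

$$d\in\Omega,\qquad y_0\in\Lambda,\qquad \eta_1,\dots,\eta_J\in\{0,\dots,q-1\}^D,\qquad i_0,\dots,i_J\in\{1,\dots,m\},$$

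and set $y_j:=y_0+\eta_1+\dots+\eta_j$. Give them the joint law proportional to

$$(3.3)\qquad u_{d+y_0}(i_0)\ \prod_{j=1}^JQ_{\eta_j}(i_{j-1},i_j)\ \ v_{y_J}(i_J).$$

For large $R$ all the words used here exist. Their concatenation has length $N$ and final position $d$. So the sum of (3.3) over $i_0,\dots,i_J$ is $1/N+P(d)$. It follows that $d,y_0,\eta_1,\dots,\eta_J$ are independent, that $d$ has law $\mu$, and that the others are uniform.

Put $\xi_j:=(y_j,i_j)$. By the product form of (3.3), the sequence $d,\xi_0,\xi_1,\dots,\xi_J$ is a Markov chain.

Let $\nu_j(y,i)$ be the conditional law of $d$ given $\xi_j=(y,i)$. As a function of $d$, it is proportional to

$$\sum\big(u_{d+y-\eta_1-\dots-\eta_j}\,Q_{\eta_1}\cdots Q_{\eta_j}\big)(i),$$

where the sum runs over those $\eta_1,\dots,\eta_j$ with $y-\eta_1-\dots-\eta_j\in\Lambda$. Call $y$ *inner* if $\|y\|_\infty\le R^5-JR$. For inner $y$ the restriction on the sum is void. Thus

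$$(3.4)\qquad \nu_j(y,i)\ \propto\ \psi_{j,i}(\cdot+y)\qquad\text{for inner }y,$$

where $\psi_{j,i}\ge0$ does not depend on $y$. Since $JR=O(R^4)$, the point $y_j$ is inner with probability $1-O(1/R)$, uniformly in $j$.

*Step 2: a stretch on which little information is lost.* The mutual information $I(d;\xi_j)$ is nonincreasing in $j$ and lies in $[0,\log|\Omega|]$. By the standard entropy decrement argument, some $j\le J-2D$ satisfies

$$I(d;\xi_j)-I(d;\xi_{j+2D})\le R^{-3}\log|\Omega| .$$

Fix this $j$, and let $j<l\le j+2D$. By the Markov property, the expected Kullback–Leibler divergence $\mathbb E\,\mathrm{KL}(\nu_j(\xi_j)\,\|\,\nu_l(\xi_l))$ equals $I(d;\xi_j)-I(d;\xi_l)$. Pinsker's and Jensen's inequalities give

$$(3.5)\qquad \mathbb E\,\|\nu_j(\xi_j)-\nu_l(\xi_l)\|_1\le\big(2R^{-3}\log|\Omega|\big)^{1/2}=o(1/R).$$

*Step 3: two positions that share a state.* Write $H$ for entropy. The increments after time $j$ are independent of $y_j$, and $i_j$ takes at most $m$ values. Hence

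$$H(\eta_{j+1},\dots,\eta_{j+2D}\mid\xi_j)\ge2D^2\log q-\log m .$$

By the chain rule, there is an $l$ with $j<l\le j+2D$ such that

$$H(y_l\mid\xi_j)\ \ge\ H(\eta_l\mid\xi_j,\eta_{j+1},\dots,\eta_{l-1})\ \ge\ D\log q-\frac{\log m}{2D}.$$

Fix this $l$. Conditioning also on $i_l$ costs at most $\log m$. Since $m\le R^{D-1}$,

$$H(y_l\mid\xi_j,i_l)\ge D\log q-\Big(1+\frac1{2D}\Big)\log m\ge\tfrac12\log R-O(1).$$

Let $y'$ be a conditionally independent copy of $y_l$ given $(\xi_j,i_l)$. Both points lie in $y_j+[0,2Dq)^D$. This box has at most $R^D$ lattice points and diameter at most $\beta R$. Fano's inequality gives

$$H(y_l\mid\xi_j,i_l)=H(y_l\mid\xi_j,i_l,y')\le\log2+\Pr[y'\ne y_l]\,D\log R .$$

So $\Pr[y'\ne y_l]\ge1/(2D)-o(1)$. For large $R$, with probability at least $1/(3D)$, the points $y_l$ and $y'$ are distinct and both inner.

*Step 4: the contradiction.* Put $\nu:=\nu_l(y_l,i_l)$ and $\nu':=\nu_l(y',i_l)$. The triples $(\xi_j,y_l,i_l)$ and $(\xi_j,y',i_l)$ have the same law. Therefore $\mathbb E\,\nu(\Gamma)=\mathbb E\,\nu'(\Gamma)=\mu(\Gamma)$, and (3.5) gives $\mathbb E\|\nu-\nu'\|_1=o(1/R)$.

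On the event found in Step 3, (3.4) allows us to apply Lemma 3.4. Taking expectations,

$$2\mu(\Gamma)\ge\frac{\beta}{18D}-o(1).$$

This contradicts (3.2). ∎

**Theorem 3.6**

Let $r=3$ and $0<\alpha<1$. There is an integer $n_\alpha$ such that, for every sufficiently small $\delta$, some $p\in\mathcal P^\circ_\delta$ satisfies

$$n(p)\le n_\alpha,\qquad \delta^{-\alpha}\le n_+(p)\le\delta^{-1}.$$

*Proof.* Choose $D\ge24$ with $(D-1)/(D+379)>\alpha$. Put $R:=\lfloor\delta^{-1/(D+379)}\rfloor$ and $p:=p_{N,F}$, with $F$ as in (3.1).

By (2.4) and Lemma 3.3, $n(p)\le8+8k_0$, and $k_0$ depends only on $D$. For large $R$,

$$N^{-63}/(k_0+k_1)\ge R^{-D-378}/C_D\ge R^{-D-379}\ge\delta .$$

So $p\in\mathcal P^\circ_\delta$ by Theorem 2.7. This also gives $n_+(p)\le1/\delta$, since the rows of $A$ sum to 1.

On words of length $N$ we have $z=1$, so $g=1/N+F$. Theorem 2.8 and Lemma 3.5 give $n_+(p)>R^{D-1}$, which is at least $\delta^{-\alpha}$ for small $\delta$. ∎

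## 4. Order Determination

As in [2], for $k\le K:=1/\delta$ define

$$h_{k,T}:=\sup_{\theta\in\Theta'_{\delta,k}}\frac1T\log p_\theta(Y_1^T),$$

with value $-\infty$ if the set is empty. Let $\hat n_T$ be any maximizer over $k$ of $h_{k,T}-c_{k,T}$, where $c_{k,T}\to0$ as $T\to\infty$ for each $k$. The estimator of [2] has $c_{k,T}=0$. Every log-likelihood penalty of size $o(T)$ is covered, including BIC.

The following lemma is the usual compactness argument for maximum likelihood, as in [1].

**Lemma 4.1**

If $\{Y_t\}$ has law $p\in\mathcal P^\circ_\delta$, then almost surely $\hat n_T\ge n_+(p)$ for all large $T$.

*Proof.* In a model with floor $\delta$ we have $\delta\pi_j\le a_{ij}\le\pi_j/\delta$. Consequently, for all words $w,w'$,

$$(4.1)\qquad \delta\,p_\theta(w)p_\theta(w')\le p_\theta(ww')\le\delta^{-1}p_\theta(w)p_\theta(w').$$

Fix $k<n_+(p)$ and $\theta\in\Theta_{\delta,k}$. The laws $p$ and $p_\theta$ are ergodic and distinct, hence mutually singular. So for some $t$ the divergence $\mathrm{KL}(p\,\|\,p_\theta)$ of their marginals on $\mathbf r^t$ exceeds $2\log(1/\delta)+2$. Choose a neighborhood $\mathcal U$ of $\theta$ in $\Theta_{\delta,k}$ such that $\log p_{\theta'}\le\log p_\theta+1$ on $\mathbf r^t$ for all $\theta'\in\mathcal U$.

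Cut the data into blocks of length $t$. The block process is ergodic, since $p$ has a positive model. By (4.1) and the ergodic theorem, almost surely

$$\limsup_{T\to\infty}\ \sup_{\theta'\in\mathcal U}\ \frac1T\log\frac{p_{\theta'}(Y_1^T)}{p(Y_1^T)}\le-\frac1t .$$

Finitely many such neighborhoods cover the compact set $\Theta_{\delta,k}$. Hence, almost surely,

$$\limsup_{T\to\infty}\big(h_{k,T}-T^{-1}\log p(Y_1^T)\big)<0 .$$

On the other hand, $p$ has a model of some size $k^*\le K$ whose entries all exceed $\delta$. Conditions iii) and iv) hold on a dense set, so this model is a limit of points of $\Theta'_{\delta,k^*}$. Thus $h_{k^*,T}\ge T^{-1}\log p(Y_1^T)$. Since the $c_{k,T}$ tend to zero, $k^*$ eventually beats every $k<n_+(p)$. ∎

Combining the lemma with Theorems 3.2 and 3.6 gives the following.

**Theorem 4.2**

i) Let $r=2$. For every sufficiently small $\delta=1/K$ there is a process in $\mathcal P^\circ_\delta$, of order at most 5, for which almost surely $\hat n_T\ge K^{1/130}$ for all large $T$.

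ii) Let $r=3$ and $0<\alpha<1$. For every sufficiently small $\delta=1/K$ there is a process in $\mathcal P^\circ_\delta$, of order at most $n_\alpha$, for which almost surely $K^\alpha\le\hat n_T\le K$ for all large $T$.

**Remark 4.3**

The same lower bounds hold, for the same processes, if the estimator uses any smaller fixed floor $\delta'>0$, since $\mathcal P^\circ_\delta\subset\mathcal P^\circ_{\delta'}$. They also hold, with the same proof, if it maximizes over all of $\Theta_{\delta,k}$. By contrast, suitably penalized estimators that allow zero entries are strongly consistent [12]. The failure is therefore caused by the floor, even though the true law has a model that respects it.

We have not optimized the constants 5 and 130, or $n_\alpha$. We do not know whether Theorem 3.6 holds for two letters, or with one bound on the order for all $\alpha<1$.

## References

[1] Baum, L. E., Petrie, T., Ann. Math. Stat., 37, 1966, pp. 1554-1563.

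[2] Finesso, L., Baras, J. S., *Order determination for functions of finite Markov chains*, Proc. 26th Conference on Decision and Control, Los Angeles, 1987.

[3] Baras, J. S., Finesso, L., *Consistent estimation of the order of hidden Markov chains*, Lecture Notes in Control and Information Sciences, 184, 1992, pp. 26-39.

[4] Heller, A., *On stochastic processes derived from Markov chains*, Ann. Math. Stat., 36, 1965, pp. 1286-1291.

[5] Benvenuti, L., Farina, L., *An example of how positivity may force realizations of "large" dimension*, Systems & Control Letters, 36, 1999, pp. 261-266.

[6] Nagy, B., Matolcsi, M., *A lowerbound on the dimension of positive realizations*, IEEE Trans. Circuits and Systems I, 50, 2003, pp. 782-784.

[7] Hrubeš, P., *On ε-sensitive monotone computations*, Computational Complexity, 29, 2020.

[8] Hrubeš, P., Talebanfard, N., *On the extension complexity of polytopes separating subsets of the Boolean cube*, arXiv:2105.11996.

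[9] Ahmadi, A. A., Jungers, R. M., *Lower bounds on complexity of Lyapunov functions for switched linear systems*, arXiv:1504.03761.

[10] O'Cinneide, C. A., *Phase-type distributions: open problems and a few properties*, Stochastic Models, 15, 1999, pp. 731-757.

[11] Yao, R., *A proof of the steepest increase conjecture of a phase-type density*, Stochastic Models, 18, 2002, pp. 1-6.

[12] Gassiat, E., Boucheron, S., *Optimal error exponents in hidden Markov models order estimation*, IEEE Trans. Inform. Theory, 49, 2003, pp. 964-980.
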